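# The Exact Price of Dropping Task Diversity: Sharp Minimax Regret for Sequential Multi-Task Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner faces $N$ linear bandit tasks in sequence, each for $\tau$ rounds on an ellipsoid in $\mathbb R^d$. The task parameters share an unknown $m$-dimensional subspace but need not be diverse within it. Known upper bounds charge order $(N\tau)^{2/3}$ for learning the subspace, while the known lower bound charges order $\sqrt{N\tau}$. We determine the minimax regret, including its constant. When $2\le m\ll d\ll\sqrt\tau$, with both ratios large compared with $\ln^2\tau$, it equals

$$
(1+o(1))\,N\sqrt\tau\left[m-1+(d-m)\sqrt{1-\Big(\frac{md^2}{N\tau}\Big)^{\frac{m-1}{2N}}}\,\right]
$$

uniformly over $N\ge m$. A polynomial-time algorithm attains this value. The formula shows that the earlier lower bound is not tight: without task diversity, the cost of learning the subspace carries an unavoidable square-root logarithmic factor. For a fixed number of sufficiently long tasks, transfer gives no first-order gain.

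## 1 Introduction

A recommender that serves users one after another should need less experimentation for each new user. A standard model treats each user as a $d$-dimensional linear bandit with horizon $\tau$, and places the $N$ reward parameters in a common subspace of dimension $m\ll d$. Solving the tasks separately costs regret of order $Nd\sqrt\tau$. Knowing the subspace reduces this to order $Nm\sqrt\tau$.

Qin et al. (2022) approached the smaller rate under *task diversity*, which ensures that early tasks reveal the whole subspace. Duong, Wang and Zhang (2024) removed that assumption with their algorithm BOSS. Their later algorithm BRESS (Duong et al., 2026) has the best bound we know of, $\tilde O(Nm\sqrt\tau+N^{2/3}\tau^{2/3}d+Nd^2+\tau m)$. Both papers leave a polynomial gap to the lower bound $\Omega(Nm\sqrt\tau+d\sqrt{mN\tau})$. This leads to the question:

> *Exactly how much regret is unavoidable when the tasks need not be diverse?*

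We answer it with matching upper and lower bounds. Once $N\gg m\ln\tau$, the formula in the abstract simplifies to

$$
(1+o(1))\left[(m-1)N\sqrt\tau+d\sqrt{\tfrac12(m-1)N\tau\ln\tfrac{N\tau}{md^2}}\,\right].
$$

Our algorithm, START (Subspace Testing Against Random Thresholds), explores all of $\mathbb R^d$ when a cheap test finds that the current subspace fits the task poorly. Our lower bound uses tasks whose informative components grow geometrically, so that earlier measurements keep becoming too coarse.

### 1.1 Related work

**Sequential representation transfer.** Table 1 lists the closest results. We keep the two-level design of Duong et al. (2024), in which occasional meta-exploration supports play within an estimated subspace. BOSS and BRESS choose the exploration tasks by coin flips of fixed bias. The earlier lower bound originates in the parallel setting (Yang et al., 2021). Duong et al. (2026) prove it for sequential tasks with unrestricted parameter norms.

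| Result | Needs diversity | Polynomial time | Meta-regret |
|---|---|---|---|
| Separate tasks | No | Yes | $\tilde O(Nd\sqrt\tau)$ |
| Qin et al. (2022) | Yes | Yes | $\tilde O(Nm\sqrt\tau+dm\sqrt{N\tau})$ |
| BOSS | No | No | $\tilde O(Nm\sqrt\tau+(N\tau)^{2/3}dm^{1/3}+Nd^2+\tau md)$ |
| BRESS | No | Yes | $\tilde O(Nm\sqrt\tau+(N\tau)^{2/3}d+Nd^2+\tau m)$ |
| Earlier lower bound | – | – | $\Omega(Nm\sqrt\tau+d\sqrt{mN\tau})$ |
| Theorems 6 and 7 | No | Yes | $(1\pm o(1))\mathcal R$, defined in (1) |

*Table 1: Guarantees for sequential multi-task linear bandits.*

**Single-task bandits.** Rusmevichientong and Tsitsiklis (2010) obtained the rate $d\sqrt\tau$ on the sphere, using greedy play after exploration for the upper bound and a Gaussian prior for the lower bound. We refine both arguments. Zhang, Hadiji and Combes (2025) estimate the parameter norm before exploring, and Lattimore and Hao (2021) explore around a warm start. We use both devices. Growing scales that make the elliptical potential of Abbasi-Yadkori et al. (2011) tight appear in the contextual lower bounds of Li, Wang and Zhou (2019).

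**Testing before updating.** Updating a representation only when it fails on a new task is established in supervised lifelong learning (Balcan et al., 2015; Cao et al., 2022; Wang et al., 2025). Buying an update with probability proportional to the current loss comes from online facility location (Meyerson, 2001) and online low-rank approximation (Bhaskara et al., 2019). In our setting the loss is hidden, and measuring it costs regret.

## 2 Problem setup

In round $t\le\tau$ of task $n\le N$, the learner plays $a_{n,t}\in\mathcal A$ and observes $\langle a_{n,t},\theta_n\rangle+\eta_{n,t}$. The noise is mean-zero and 1-sub-Gaussian given the past and the action. Throughout, $2\le m<d$, $N\ge m$ and $\tau\ge3$.

**Assumption 1 (Low rank).** The span of $\theta_1,\dots,\theta_N$ has dimension at most $m$.

**Assumption 2 (Ellipsoid and bounded norms).** $\mathcal A=\{a:a^\top M^{-1}a\le1\}$ with $M\succ0$. There are constants $0<\theta_{\min}<\theta_{\max}$ with $\theta_{\min}\le\|\theta_n\|\le\theta_{\max}$ for all $n$.

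The learner knows $N,\tau,m,M$ and the norm bounds. Its meta-regret is

$$
R_\tau=\mathbb E\sum_{n=1}^N\hat R_n,\qquad \hat R_n=\sum_{t=1}^\tau\Big(\max_{a\in\mathcal A}\langle a,\theta_n\rangle-\langle a_{n,t},\theta_n\rangle\Big).
$$

Let $R^*$ be the minimax value of $R_\tau$. Our upper bound allows $\theta_n$ to depend on the interaction in earlier tasks. Our lower bound uses sequences fixed in advance and $\mathcal N(0,1)$ noise. The results therefore hold for either kind of adversary.

**Normalization.** The substitution $a\mapsto M^{-1/2}a$, $\theta\mapsto M^{1/2}\theta$ makes $\mathcal A$ the unit ball, and we work in these coordinates. Then $r_n:=\|\theta_n\|$ lies in a known interval $[r_-,r_+]$, and the allowed parameters include a ball of constant radius.

**Notation.** Define

$$
k=m-1,\qquad L=\tfrac12\ln\frac{N\tau}{md^2},\qquad h=1-e^{-kL/N},\qquad \mathcal R=N\sqrt\tau\big(k+(d-m)\sqrt h\big),\tag{1}
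$$

and let $\Lambda=\ln\tau$. Constants $C$ may change from line to line. They depend only on $\theta_{\min},\theta_{\max}$ and the extreme eigenvalues of $M$. The accuracy $\epsilon>0$ is any number below a small constant of this kind, and $A$ is sufficiently large given $\epsilon$ and these constants.

We write $P_U$ and $P_U^\perp$ for the projections onto a subspace $U$ and its orthogonal complement. A vector $\xi$ is 1-sub-Gaussian if $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\|v\|^2/2}$ for every $v$.

## 3 Algorithm

**High-level idea.** Restricting task $n$ to a subspace $U$ costs approximately

$$
\Delta_n(U):=\frac{\tau\|P_U^\perp\theta_n\|^2}{2r_n}.
$$

The lower level provides procedures for estimating $\theta_n$, playing within $U$, and measuring $\Delta_n(U)$. The upper level keeps both the average of $\Delta_n$ and the average cost of meta-exploration at most about $D=\frac d2\sqrt{\tau h}$.

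**The lower level.** The first procedure estimates $P_U\theta$ with precision $\Gamma$. It uses small perturbations of a nearly optimal action, which halves the regret per unit of information compared with playing orthogonal directions.

> **Algorithm 1: Probe$(U,\Gamma)$**, where $j=\dim U$.
> 1. Play each vector of an orthonormal basis of $U$ for $\lceil\epsilon\Gamma\rceil$ rounds. Let $\tilde\theta\in U$ have the average rewards as coordinates, and put $u=\tilde\theta/\|\tilde\theta\|$.
> 2. Extend $u$ to an orthonormal basis $u,v_1,\dots,v_{j-1}$ of $U$. Play each of $\sqrt{1-\epsilon}\,u\pm\sqrt\epsilon\,v_i$ for $\lceil\Gamma/(2\epsilon)\rceil$ rounds. Let $c_i$ be the difference of the two average rewards, divided by $2\sqrt\epsilon$.
> 3. Play $u$ for $\lceil\Gamma\rceil$ rounds, with average reward $c_0$. Return $\hat\theta=c_0u+\sum_ic_iv_i$.

Normalizing the zero vector means choosing any unit vector of $U$. Lemmas 1–3 concern one task, with parameter $\theta$ and norm $r$. They hold conditionally on the past and are proved in Appendix A.

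**Lemma 1.** Let $j\ge2$, $\Gamma\ge j/\epsilon^5$ and $s:=\|P_U\theta\|\ge r_-/2$. Probe uses at most $Cj\Gamma/\epsilon$ rounds, and $\sqrt\Gamma(\hat\theta-P_U\theta)$ is 1-sub-Gaussian. Its actions and output satisfy

$$
\mathbb E\sum_t(s-\langle a_t,\theta\rangle)\le(1+C\epsilon)\frac{(j-1)s\Gamma}2,\qquad
\mathbb E\Big[s-\Big\langle\frac{\hat\theta}{\|\hat\theta\|},\theta\Big\rangle\Big]\le(1+C\epsilon)\frac{j-1}{2s\Gamma}.
$$

Given a norm estimate $\hat r$, *meta-exploitation in $U$* runs Probe$(U,\sqrt\tau/\hat r)$ and then plays $\hat\theta/\|\hat\theta\|$ until the task ends.

**Lemma 2.** Suppose $\sqrt\tau\ge Ad$, $j\ge2$, $|\hat r-r|\le2\epsilon r$ and $\Delta(U)\le\epsilon\tau$. Then meta-exploitation in $U$ has expected regret at most $(1+C\epsilon)\big((j-1)\sqrt\tau+\Delta(U)\big)$.

The second procedure measures the length of a projection of $\theta$. Its cost is linear in $d$, whereas estimating the projection itself has cost quadratic in $d$.

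> **Algorithm 2: Norm$(\Pi,\sigma)$**, where $\Pi$ is an orthogonal projection.
> 1. Draw $b=\lceil24\Lambda/\epsilon^2\rceil$ independent uniform vectors $v_i\in\{\pm1\}^d$.
> 2. Play each $\Pi v_i/\sqrt d$ for $\lceil4d/(\epsilon\sigma)^2\rceil$ rounds, with average reward $\bar y_i$.
> 3. Return $\hat s=(\frac db\sum_i\bar y_i^2)^{1/2}$.

**Lemma 3.** For $0<\sigma\le r_-$, Norm uses at most $C\epsilon^{-4}\Lambda d/\sigma^2$ rounds. With probability at least $1-3\tau^{-3}$, its output satisfies $|\hat s-\|\Pi\theta\||\le\epsilon(\|\Pi\theta\|+\sigma)$.

**The upper level.** We analyze START under the condition

$$
d\ge Am\Lambda^2,\qquad\sqrt\tau\ge Ad\Lambda^2.\tag{2}
$$

Put $N_0=\lceil d^2\Lambda/(\epsilon^2k)\rceil$, and call $m/\epsilon^2\le N\le2N_0$ the *core range*. In this range, the regret budget for one meta-exploration is

$$
Q=\begin{cases}D&\text{if }N\le kL/\epsilon^2\quad\text{(dense mode)},\\ \min\{\epsilon D/h,\ \epsilon^2\tau\}&\text{otherwise}\quad\text{(sparse mode)}.\end{cases}
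$$

> **Algorithm 3: START.** Set $\Sigma=0$ and let $U_0$ be any $m$-dimensional subspace. In task $n$:
> 1. Let $\hat r_n$ be the output of Norm$(I,r_-)$, clipped to $[r_-,r_+]$.
> 2. In dense mode, select the task. In sparse mode, draw $\omega_n$ uniformly from $[0,1]$, and set $Z_n=\max\{D,\epsilon Q\omega_n\}$ and $\sigma_n=\sqrt{2\hat r_nZ_n/\tau}$. Select the task if Norm$(P_{U_{n-1}}^\perp,\sigma_n)\ge\sigma_n$.
> 3. If the task is selected, *meta-explore*: set $\Gamma_n=2Q/(d\hat r_n)$, obtain $\hat\theta_n$ from Probe$(\mathbb R^d,\Gamma_n)$, add $\Gamma_n\hat\theta_n\hat\theta_n^\top$ to $\Sigma$, and let $U_n$ be a top-$m$ eigenspace of $\Sigma$. Otherwise let $U_n=U_{n-1}$.
> 4. Meta-exploit in $U_n$.

If $N<m/\epsilon^2$, START omits steps 2 and 3 and uses $U_n=\mathbb R^d$. If $N>2N_0$, it splits the tasks into blocks with lengths in $[N_0,2N_0]$ and runs afresh on each block, tuned to that block's length.

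The analysis rests on a deterministic perturbation bound that needs no eigenvalue gap (Appendix B).

**Lemma 4.** Let $x_1,x_2,\dots$ lie in an $m$-dimensional subspace, and let the matrix with columns $\xi_1,\xi_2,\dots$ have operator norm at most $\rho$, where $\rho>0$. Let $\Pi_i$ project onto the orthogonal complement of a top-$m$ eigenspace of $\sum_{l\le i}(x_l+\xi_l)(x_l+\xi_l)^\top$. Put $V_i=\rho^2I+\sum_{l\le i}x_lx_l^\top$. For every $x$ and $i\ge0$,

$$
\|\Pi_ix\|\le\rho\sqrt{x^\top V_i^{-1}x}+3\rho^2\|V_i^{-1}x\|.
$$

The first term is controlled by a log-determinant potential of size about $kL$. The second is controlled by a trace potential of size $m$, so it does not affect the leading constant. Appendix C uses this to prove the next lemma.

**Lemma 5.** Assume (2), with $N$ in the core range. There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le7\tau^{-2}$ such that:

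1. On $\mathcal G$, every task has $|\hat r_n-r_n|\le2\epsilon r_n$ and $\Delta_n(U_n)\le\epsilon\tau$.
2. On $\mathcal G$, at most $(1+C\epsilon)ND/Q$ tasks are selected.
3. $\mathbb E[\mathbf 1_{\mathcal G}\sum_n\Delta_n(U_n)]\le(1+C\epsilon)ND$.

## 4 Performance guarantees

**Theorem 6 (Upper bound).** Under Assumptions 1 and 2 and condition (2), START runs in polynomial time and has $R_\tau\le(1+C\epsilon)\mathcal R$.

**Theorem 7 (Lower bound).** If $\sqrt\tau\ge Ad$, then $R^*\ge(1-C\epsilon)\mathcal R$ for all $2\le m<d$ and $N\ge m$.

Since $\epsilon$ is arbitrary, $R^*/\mathcal R\to1$ uniformly in $N\ge m$ as $\min\{d/m,\sqrt\tau/d\}/\ln^2\tau\to\infty$.

**Comparison with earlier upper bounds.** Theorem 6 gives $O(Nm\sqrt\tau+d\sqrt{mN\tau L})$, with no further terms or hidden logarithms. Up to logarithmic factors, (2) is the regime in which the earlier bounds are useful. If its first inequality fails, their term $Nm\sqrt\tau$ is within logarithms of solving the tasks separately. If its second fails, their term $Nd^2$ is within logarithms of the trivial bound $N\tau$.

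**Comparison with the single-task baseline.** By (1), the minimax regret is $o(Nd\sqrt\tau)$ exactly when $N\gg mL$. The guarantees of BOSS and BRESS need $N\gg m\sqrt\tau$ and $N\gg\sqrt\tau$, respectively. The known-subspace value $kN\sqrt\tau$ is asymptotically attainable exactly when $N\gg d^2L/m$.

**Comparison with diverse tasks.** Duong et al. (2024) suggested that dropping diversity has a cost. To isolate that cost, we record a bound without logarithms for an explore-first strategy in the style of Qin et al. (2022).

**Proposition 8.** Let $N\le d^2/m$ and $n_0=\lceil\sqrt{mN}\rceil$. Suppose the $m$-th largest eigenvalue of $n_0^{-1}\sum_{n\le n_0}\theta_n\theta_n^\top$ is at least $c/m$ for a constant $c>0$. Under (2), with $A$ large given $c$, meta-regret $O(d\sqrt{mN\tau})$ is achievable.

For $mL\le N\le d^2/m$, Theorem 7 exceeds this by a factor of order $\sqrt L$. The effect is also visible in fixed dimension.

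**Corollary 9.** Fix $2\le m<d$ and let $\tau\to\infty$. If $N=o(\ln\tau)$, then $R^*/(N\sqrt\tau)\to d-1$. If $N/\ln^5\tau\to\infty$, then $R^*/(N\sqrt\tau)\to m-1$.

*Proof sketch of the theorems.* In START, steps 1 and 2 have negligible cost. By Lemmas 1, 2 and 5, step 3 costs about $ND$ in total, and step 4 costs about $Nk\sqrt\tau+ND$. The sum is about $\mathcal R$.

For the lower bound we take $\theta_n=(\alpha_n,w_n,Xw_n)$ with Gaussian components and geometrically growing $\|w_n\|$. In each task, the regret splits into the spread of the actions and the error of their average. Because $\alpha_n$ is unknown, the information gained about $w_n$ and $X$ is governed by that same spread. An explicit dual solution to the resulting trade-off gives $\mathcal R$. Appendices D–F contain the full proofs.

## 5 Discussion and future work

The minimax regret without task diversity has a closed form, and the polynomial gap left by earlier work can be removed efficiently. What remains is a square-root logarithmic price that no algorithm avoids.

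Our results do not give the exact value for short tasks, or throughout the transition in Corollary 9 when $d$ is comparable to $m$. They also leave open the exact value when $m=1$ or $\theta_{\min}=\theta_{\max}$, although the upper bound applies there after enlarging the class. Sharp results for general action sets and approximately shared subspaces are natural next steps.

## Appendix A. Proofs of Lemmas 1–3: the lower level

We use three standard facts.

- **(F1)** A 1-sub-Gaussian $\xi\in\mathbb R^j$ satisfies $\mathbb P(\|\xi\|>\sqrt j+\sqrt{2x})\le e^{-x}$ (Hsu et al., 2012). For unit $v$, also $\mathbb E\langle v,\xi\rangle^2\le1$ and $\mathbb E\langle v,\xi\rangle^4\le16$.
- **(F2)** For independent uniform sign vectors $v_1,\dots,v_b$ and fixed $x$, the average of $\langle v_i,x\rangle^2$ lies in $(1\pm\epsilon)\|x\|^2$ except with probability $2e^{-b(\epsilon^2/4-\epsilon^3/6)}$ (Achlioptas, 2003).
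- **(F3)** A $p\times k$ standard Gaussian matrix has operator norm at most $\sqrt p+\sqrt k+\sqrt{2x}$ except with probability $e^{-x}$ (Davidson and Szarek, 2001).

*Proof of Lemma 1.* The round count is immediate. Given step 1, the errors of the $c_i$ are fixed linear combinations of disjoint sets of noise variables. In each, the squared coefficients sum to at most $1/\Gamma$. Iterated conditioning gives the sub-Gaussian claim.

Measured against $s$, step 1 costs at most $4\epsilon js\Gamma$. Since $\|u-P_U\theta/s\|\le2\|\tilde\theta-P_U\theta\|/s$,

$$
\mathbb E[s-\langle u,\theta\rangle]=\frac s2\,\mathbb E\|u-P_U\theta/s\|^2\le\frac{2j}{\epsilon\Gamma s}\le C\epsilon^4.
$$

Step 2 has at most $(j-1)(\Gamma/\epsilon+2)$ rounds. The perturbations cancel in pairs, so the average expected cost per round is at most $s(1-\sqrt{1-\epsilon})+C\epsilon^4\le(1+C\epsilon)s\epsilon/2$. Step 3 costs at most $C\epsilon^4\Gamma$. Adding these and using $j\le2(j-1)$ gives the first bound.

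Let $e=\hat\theta-P_U\theta$, and let $e_\perp$ be its component orthogonal to $P_U\theta$. If $\|e\|\le\epsilon s$, the inequality $1-\cos\phi\le\frac12\tan^2\phi$ for acute $\phi$ bounds the greedy loss by $\|e_\perp\|^2/(2s(1-\epsilon)^2)$. Otherwise the loss is at most $2s\le2s\|e\|^4/(\epsilon s)^4$. By (F1), $\mathbb E\|e_\perp\|^2\le(j-1)/\Gamma$ and $\mathbb E\|e\|^4\le16j^2/\Gamma^2\le16\epsilon^5j/\Gamma$. The second bound follows. ∎

*Proof of Lemma 2.* We have $s^2=r^2-2r\Delta(U)/\tau$. Hence $s/r$ and $s/\hat r$ lie in $1\pm C\epsilon$, and Lemma 1 applies. The regret measured against $s$ is at most

$$
(1+C\epsilon)\frac{(j-1)\sqrt\tau}2\Big(\frac s{\hat r}+\frac{\hat r}s\Big).
$$

Measuring against $r$ adds at most $\tau(r-s)=\frac{2r}{r+s}\Delta(U)\le(1+C\epsilon)\Delta(U)$. ∎

*Proof of Lemma 3.* The round count is immediate. By (F2), the output without reward noise lies in $(1\pm\epsilon)\|\Pi\theta\|$ except with probability $2\tau^{-3}$. With $t$ repetitions per action, (F1) bounds the norm of the vector of averaged noises by $2\sqrt{b/t}$, except with probability $\tau^{-3}$. By the triangle inequality, noise then changes the output by at most $2\sqrt{d/t}\le\epsilon\sigma$. ∎

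## Appendix B. Proof of Lemma 4 and its consequences

*Proof.* Collect the first $i$ vectors into matrices $X$ and $\Xi$, and put $Y=X+\Xi$. Since $X$ has rank at most $m$, Weyl's inequality gives $\sigma_{m+1}(Y)\le\rho$. Thus $\|\Pi_iY\|\le\rho$ and $\|\Pi_iYY^\top\|\le\rho^2$. For $v=V_i^{-1}x$,

$$
x=\rho^2v+XX^\top v=\rho^2v+YY^\top v-Y\Xi^\top v-\Xi X^\top v.
$$

After applying $\Pi_i$, each of the first three terms has norm at most $\rho^2\|v\|$. The last has norm at most $\rho\|X^\top v\|\le\rho\sqrt{v^\top V_iv}$. ∎

Now suppose every $x_i\ne0$, and define

$$
\ell_i=x_i^\top V_{i-1}^{-1}x_i,\qquad g_i=\frac{\ell_i}{1+\ell_i},\qquad\mu_i=\frac{\rho^2\|V_{i-1}^{-1}x_i\|^2}{1+\ell_i},\qquad E_i=\sum_{l\le i}\|x_l\|^2.
$$

Then $\mu_i\le g_i\le1$. The Sherman–Morrison formula gives $\mu_i=\rho^2\operatorname{tr}(V_{i-1}^{-1}-V_i^{-1})$. At most $m$ eigenvalues of $V_i$ differ from $\rho^2$, so $\sum_i\mu_i\le m$. The same formula gives $V_i^{-1}x_i=V_{i-1}^{-1}x_i/(1+\ell_i)$. Lemma 4 therefore yields

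$$
\frac{\|\Pi_{i-1}x_i\|}\rho\le\sqrt{\ell_i}+3\sqrt{(1+\ell_i)\mu_i},\qquad
\frac{\|\Pi_ix_i\|}\rho\le\sqrt{g_i}+3\sqrt{\mu_i}.\tag{3}
$$

We also have $\det V_i/\det V_{i-1}=1+\ell_i$ and

$$
1+E_i/\rho^2\le\det(V_i/\rho^2)\le\big(1+E_i/(m\rho^2)\big)^m.
$$

For $1\le i\le j$, the ratio $(1+E_j/(m\rho^2))/(1+E_i/\rho^2)$ is at most $E_j/E_i$. Hence

$$
\sum_{l\le j}\ln(1+\ell_l)\le m\ln\Big(1+\frac{E_j}{m\rho^2}\Big),\qquad
\sum_{i<l\le j}\ln(1+\ell_l)\le k\ln\Big(1+\frac{E_j}{m\rho^2}\Big)+\ln\frac{E_j}{E_i}.\tag{4}
$$

## Appendix C. Proof of Lemma 5: the upper level

**Parameters.** Put $K=kL$ and $J=ND/Q$. In the core range, $N\le4d^2\Lambda/(\epsilon^2k)\le\tau$, so $\ln A\le L\le\Lambda$. In particular $K/m$ is as large as we wish. Also $\frac12\min\{N,K\}\le Nh\le K$. Dense mode has $h\ge\epsilon^2/2$, and sparse mode has $h\le\epsilon^2$. Since $D\le d\sqrt\tau/2\le\epsilon^3\tau$, both modes satisfy

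$$
\epsilon d\sqrt\tau/3\le Q\le\epsilon^2\tau.\tag{5}
$$

Sparse mode further satisfies

$$
D\le\epsilon Q,\qquad hQ/D\le\epsilon,\qquad Nh\ge(1-\epsilon)K,\qquad D\ge\tfrac\epsilon6\sqrt{\tau/\Lambda}.\tag{6}
$$

The last inequality uses $h\ge K/(2N)\ge\epsilon^2/(8d^2\Lambda)$.

In dense mode, $J=N\le m\Lambda/\epsilon^2$. In sparse mode, $ND\le\frac d2\sqrt{NK\tau}\le d^2\Lambda\sqrt\tau/\epsilon$, so

$$
J=\max\Big\{\frac{Nh}\epsilon,\frac{ND}{\epsilon^2\tau}\Big\}\le\max\Big\{\frac{m\Lambda}\epsilon,\frac{d^2\Lambda}{\epsilon^3\sqrt\tau}\Big\}.
$$

In either mode, $1/\epsilon\le J\le d/(\epsilon^3A)$.

**The steps fit within a task.** By Lemmas 1 and 3, steps 1–3 and the Probe call of step 4 take at most

$$
C\epsilon^{-4}\Lambda d,\qquad C\epsilon^{-4}\Lambda d\tau/D,\qquad CQ/\epsilon,\qquad Cd\sqrt\tau/\epsilon
$$

rounds, respectively. Each is at most $\tau/4$ by (2), (5) and (6). Moreover, (5) gives $\Gamma_n\ge d/\epsilon^5$.

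**The good event.** If task $n$ is the $i$-th selected task, put $x_i=\sqrt{\Gamma_n}\theta_n$ and $\xi_i=\sqrt{\Gamma_n}(\hat\theta_n-\theta_n)$. Let $\Xi$ contain the first $\bar J=\lceil2J\rceil$ vectors $\xi_i$, padded with zeros if there are fewer.

By Lemma 1 and iterated conditioning, $\Xi c$ is 1-sub-Gaussian for each fixed unit vector $c$. Apply (F1) on an $\epsilon$-net of size at most $(3/\epsilon)^{\bar J}$. Except with probability $\tau^{-3}$,

$$
\|\Xi\|\le\frac{\sqrt d+\sqrt{2\bar J\ln(3/\epsilon)+6\Lambda}}{1-\epsilon}\le(1+3\epsilon)\sqrt d=:\rho.\tag{7}
$$

Let $\mathcal G$ be the event that (7) holds and every Norm call meets the guarantee of Lemma 3. Then $\mathbb P(\mathcal G^c)\le7N\tau^{-3}\le7\tau^{-2}$, and on $\mathcal G$ we have $|\hat r_n-r_n|\le2\epsilon r_n$.

Work on $\mathcal G$, and let $j$ be the smaller of $\bar J$ and the number of selected tasks. Lemma 4 applies to the first $j$ selections. Each $\|x_i\|^2$ is within a constant factor of $Q/d$. Thus $E_j\le CND/d\le C\sqrt{NmL\tau}$, and

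$$
\ln\Big(1+\frac{E_j}{m\rho^2}\Big)\le\ln(1+C\sqrt Le^L)\le(1+\epsilon)L.\tag{8}
$$

Put $W=\tau d^2/(4Q)=D^2/(hQ)$. If $n$ is the $i$-th selected task, then for any subspace $U$,

$$
\Delta_n(U)=\frac{\hat r_n}{r_n}\,W\,\frac{\|P_U^\perp x_i\|^2}d\in(1\pm C\epsilon)\,W\,\frac{\|P_U^\perp x_i\|^2}{\rho^2}.\tag{9}
$$

By (3) and (5), each of the first $j$ selected tasks has $\Delta_n(U_n)\le CW\le\epsilon\tau$. Since $(\sqrt g+3\sqrt\mu)^2\le(1+\epsilon)g+18\mu/\epsilon$, the sum of their losses is at most

$$
(1+C\epsilon)\,W\Big(\sum_{i\le j}g_i+\frac{18m}\epsilon\Big).\tag{10}
$$

**Dense mode.** Here $j=J=N$, which gives items 1 and 2. By (4), (8) and $N\le K/\epsilon^2$,

$$
\sum_{i=2}^N\ln(1+\ell_i)\le(1+\epsilon)K+\ln(CN)\le(1+2\epsilon)K.
$$

Since $g_i=1-e^{-\ln(1+\ell_i)}$, concavity of $1-e^{-x}$ gives

$$
\sum_ig_i\le1+N\big(1-e^{-(1+2\epsilon)K/N}\big)\le1+(1+2\epsilon)Nh.
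$$

Finally, $Nh\ge m/(2\epsilon^2)$ and $W=D/h$. So (10) is at most $(1+C\epsilon)ND$, which proves item 3.

**Sparse mode: number of selections.** Write $\Delta_n^-=\Delta_n(U_{n-1})$ and $\kappa=1+7\epsilon$. On $\mathcal G$, Lemma 3 gives

$$
n\text{ selected}\ \Rightarrow\ \Delta_n^-\ge Z_n/\kappa,\qquad n\text{ not selected}\ \Rightarrow\ \Delta_n^-<\kappa Z_n.\tag{11}
$$

Since $Z_n\ge D$, (9) shows that every $i\le j$ satisfies $\|\Pi_{i-1}x_i\|^2\ge\lambda\rho^2$, where $\lambda=(1-C\epsilon)hQ/D\le\epsilon$. There are two cases.

- If $\ell_i\ge(1-\epsilon)^2\lambda$, then $\ln(1+\ell_i)\ge(1-3\epsilon)\lambda$.
- Otherwise, (3) forces $\mu_i\ge\epsilon^2\lambda/18$.

Count the first $\lceil\epsilon J\rceil$ selections separately. For the rest, use (4), (8) and $\sum\mu_i\le m$:

$$
j\le\lceil\epsilon J\rceil+\frac{(1+\epsilon)K+\ln(C/\epsilon)}{(1-3\epsilon)\lambda}+\frac{18m}{\epsilon^2\lambda}\le(1+C\epsilon)J.
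$$

The last step uses $\lambda J\ge(1-C\epsilon)K$ and the fact that $K/m$ is large. In particular $j<\bar J$, so $j$ counts all selections. This proves item 2. Unselected tasks have loss at most $\kappa\epsilon Q\le\epsilon\tau$, which completes item 1.

**Sparse mode: total loss.** By (4) and (8), $\sum g_i\le3K$. By (10) and (6), the selected tasks lose at most $CWK\le CND^2/Q\le C\epsilon ND$.

Define $\bar\Delta_n=\Delta_n^-\mathbf 1\{\kappa D<\Delta_n^-\le\kappa\epsilon Q\}$. By (11), on $\mathcal G$ an unselected task loses at most $\kappa D+\bar\Delta_n$. Since $\omega_n$ is drawn independently after $\Delta_n^-$ is determined,

$$
\mathbb E\bar\Delta_n\le\kappa\epsilon Q\,\mathbb P(\Delta_n^-\ge\kappa Z_n).
$$

On $\mathcal G$, the event on the right forces selection, so it occurs for at most $2J$ tasks. Therefore

$$
\sum_n\mathbb E\bar\Delta_n\le\kappa\epsilon Q\big(2J+N\mathbb P(\mathcal G^c)\big)\le C\epsilon ND.
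$$

Adding the contributions proves item 3. ∎

## Appendix D. Proof of Theorem 6: meta-regret guarantee

START needs only averages, orthonormal bases and eigendecompositions, so it runs in polynomial time. Step 1 costs at most $C\epsilon^{-4}\Lambda d\le\epsilon\sqrt\tau$ per task.

**Core range.** Step 2 has a cost only in sparse mode. There,

$$
\mathbb E[1/Z_n]=\frac{1+\ln(\epsilon Q/D)}{\epsilon Q}\le\frac{2\Lambda}{\epsilon Q}.
$$

Use Lemma 3, the bound $1/Q\le h/(\epsilon D)+1/(\epsilon^2\tau)$, and the identity $d\tau h/D=4D/d$. The expected cost of step 2 per task is at most

$$
C\epsilon^{-5}\Lambda^2d\tau/Q\le C\epsilon^{-7}\Lambda^2(D/d+d)\le\epsilon(D+\sqrt\tau).
$$

For steps 3 and 4, replace the regret of each call by its conditional expectation given the history at the start of the call. This preserves the expected total. These quantities lie in $[0,2r_+\tau]$, so $\mathcal G^c$ contributes at most $CN\tau\cdot\tau^{-2}\le C$.

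On $\mathcal G$, Lemma 1 bounds the quantity for a meta-exploration by $(1+C\epsilon)Q$. Lemma 2 bounds the quantity for step 4 by $(1+C\epsilon)(k\sqrt\tau+\Delta_n(U_n))$. Lemma 5 now gives

$$
R_\tau\le(1+C\epsilon)(Nk\sqrt\tau+2ND)\le(1+C\epsilon)\mathcal R,
$$

where we used $2D=d\sqrt{\tau h}$ and $d\le(1+\epsilon)(d-m)$.

**Few tasks.** With $U_n=\mathbb R^d$, Lemmas 2 and 3 give

$$
R_\tau\le(1+C\epsilon)N(d-1)\sqrt\tau.\tag{12}
$$

This holds for every $N$ and needs only the second inequality of (2). If $N<m/\epsilon^2$, then $h\ge1-e^{-\epsilon^2L/2}\ge1-\epsilon$, so (12) suffices.

**Many tasks.** A block of length $N'\in[N_0,2N_0]$ lies in the core range. Its regret is at most

$$
(1+C\epsilon)N'\sqrt\tau\big(k+d\sqrt{k\Lambda/N_0}\big)\le(1+C\epsilon)N'k\sqrt\tau.
$$

Summing over the blocks finishes the proof. ∎

## Appendix E. Proof of Theorem 7: the lower bound

### E.1 A posterior calculation

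Let $\alpha_1,\dots,\alpha_N$ and $\zeta$ be independent and Gaussian, with $\operatorname{Var}\alpha_n=1/\nu$ and $\operatorname{Cov}\zeta=I/\nu'$. In round $t$ of task $n$, a learner adaptively chooses a scalar $a^0_t$ and a vector $b_t$. It observes $a_t^0\alpha_n+\langle b_t,F_n\zeta\rangle$ plus standard Gaussian noise, where $F_n$ is a fixed matrix. With sums over the rounds of task $n$, define

$$
T_n=\nu+\sum_t(a_t^0)^2,\qquad z_n=\frac1{T_n}\sum_ta_t^0b_t,\qquad S_n=\sum_tb_tb_t^\top-T_nz_nz_n^\top.
$$

By Cauchy–Schwarz, $S_n\succeq0$. Expanding squares shows that for every scalar $\alpha$ and vector $y$,

$$
\sum_t\|\alpha b_t-a_t^0y\|^2+\nu\|y\|^2=\alpha^2\operatorname{tr}S_n+T_n\|\alpha z_n-y\|^2.\tag{13}
$$

**Lemma 10.** Let $\mathcal F_n$ be the history through task $n$, and let $\mathcal I_n=\nu'I+\sum_{s\le n}F_s^\top S_sF_s$. For every fixed symmetric $G\succeq I$,

$$
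\mathbb E\big[\|\alpha_nz_n-GF_n\zeta\|^2\mid\mathcal F_n\big]\ge\operatorname{tr}(F_n\mathcal I_n^{-1}F_n^\top).
$$

*Proof.* The learner's action probabilities cancel in Bayes' formula, so the posterior of $(\alpha_1,\dots,\alpha_n,\zeta)$ is Gaussian. The quadratic part of minus twice its log density is

$$
\zeta^\top\mathcal I_n\zeta+\sum_{s\le n}T_s(\alpha_s+z_s^\top F_s\zeta)^2.
$$

Under the posterior, $\zeta$ therefore has covariance $\mathcal I_n^{-1}$ and is independent of $\tilde\alpha=\alpha_n+z_n^\top F_n\zeta$. Now write

$$
\alpha_nz_n-GF_n\zeta=\tilde\alpha z_n-(G+z_nz_n^\top)F_n\zeta.
$$

The two terms are independent, and $G+z_nz_n^\top\succeq I$ does not shorten any vector. So the total variance is at least that of $F_n\zeta$. ∎

### E.2 The hard prior

**Proposition 11.** Let $k\ge1$, $m=k+1$, $p\ge0$, $d=m+p\le\epsilon\sqrt\tau$ and $N\ge1$. Let $H\ge0$ and $0<\delta\le\epsilon$ satisfy

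$$
2m+4\ln(N/\delta)\le\epsilon^5\sqrt\tau\,e^{-H}.\tag{14}
$$

Put $q=e^{-kH/N}$. There is a prior on admissible task sequences under which every learner has expected meta-regret at least

$$
(1-C\epsilon)N\sqrt\tau\big(k+p\sqrt{1-q}\big)-C\epsilon^{-4}pk\big(d+\ln\tfrac1\delta\big)e^H-CN\tau\sqrt\delta.\tag{15}
$$

*Proof.* Write $\mathbb R^d=\mathbb R\times\mathbb R^k\times\mathbb R^p$, and write actions as $a=(a^0,a',a'')$. Rotate so that the ball of allowed parameters is centered at $(r,0,0)$. Let $i(n)$ cycle through $1,\dots,k$, and set

$$
\beta_n=\epsilon e^{-H(N-n)/(2N)},\qquad\nu=\epsilon\sqrt\tau,\qquad\nu_X=6\epsilon^{-2}\big(d+\ln\tfrac1\delta\big).
$$

Independently draw $\alpha_n\sim\mathcal N(r,1/\nu)$, $w_n\sim\mathcal N(\beta_ne_{i(n)},I_k/\nu)$, and $X\in\mathbb R^{p\times k}$ with $\mathcal N(0,1/\nu_X)$ entries. The parameters

$$
\theta_n=(\alpha_n,w_n,Xw_n)
$$

lie in a common $m$-dimensional subspace.

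Let $\mathcal E$ be the event that $\|X\|\le\epsilon$ and that, for all $n$, $|\alpha_n-r|\le\epsilon$ and $\|w_n-\beta_ne_{i(n)}\|\le\epsilon\beta_n$. By (F1), (F3) and (14), $\mathbb P(\mathcal E^c)\le2\delta$. On $\mathcal E$, every $\theta_n$ is within $4\epsilon$ of $(r,0,0)$, so the sequence is admissible.

The required prior is this Gaussian law conditioned on $\mathcal E$. Its expected regret is at least $\bar R:=\mathbb E[\mathbf 1_{\mathcal E}\sum_n\hat R_n]$. Here and below, expectations use the unconditioned law. We may assume $\bar R\le Nd\sqrt\tau\le\epsilon N\tau$, since otherwise (15) holds.

**Step 1: splitting the regret.** Define $(z_n',S_n')$ as in E.1 with $b_t=a_t'+X^\top a_t''$. Define $(z_n'',S_n'')$ with $b_t=a_t''$. Put $G=I+X^\top X$ and

$$
Y_n'=r^2\operatorname{tr}S_n'+T_n\|\alpha_nz_n'-Gw_n\|^2,\qquad
Y_n''=r^2\operatorname{tr}S_n''+T_n\|\alpha_nz_n''-Xw_n\|^2.
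$$

For one action $a$, let $u=\alpha_na'-a^0w_n$ and $v=\alpha_na''-a^0Xw_n$. Lagrange's identity and $\|a\|\le1$ give

$$
\|u\|^2+\|v\|^2\le\|\theta_n\|^2-\langle a,\theta_n\rangle^2\le2\|\theta_n\|\big(\|\theta_n\|-\langle a,\theta_n\rangle\big).
$$

Apply (13) to both choices of $b_t$, with $y=Gw_n$ and $y=Xw_n$ respectively. The summands are $\|u+X^\top v\|^2$ and $\|v\|^2$. On $\mathcal E$, their sum is at most $(1+\epsilon)^2(\|u\|^2+\|v\|^2)$. Hence, on $\mathcal E$,

$$
Y_n'+Y_n''\le(1+C\epsilon)2r\hat R_n+C\nu.
$$

For both choices of $b_t$, we have $\operatorname{tr}S_n+T_n\|z_n\|^2=\sum_t\|b_t\|^2\le\tau(1+\|X\|)^2$ and $T_n\le2\tau$. The independent variables $\|X\|,|\alpha_n|,\|w_n\|$ have eighth moments bounded by $C$, because $\nu,\nu_X\ge d$. So $\mathbb E(Y_n'+Y_n'')^2\le C\tau^2$. Cauchy–Schwarz on $\mathcal E^c$ now gives

$$
\sum_n\mathbb E[Y_n'+Y_n'']\le(1+C\epsilon)2r\bar R+C\epsilon N\sqrt\tau+CN\tau\sqrt\delta.\tag{16}
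$$

**Step 2: $T_n$ is nearly $\tau$ on average.** Let $\gamma_n=(1-T_n/\tau)_+$. On $\mathcal E$, an action $a$ has regret at least $r(1-a^0)-8\epsilon$. Since $1-(a^0)^2\le2(1-a^0)$, we get $\gamma_n\le C(\hat R_n/\tau+\epsilon)$ on $\mathcal E$. Also $\gamma_n\le1$ always. Therefore

$$
\sum_n\mathbb E\gamma_n\le C\epsilon N.\tag{17}
$$

**Step 3: the cost within the subspace.** Condition on $X$. The mean reward is $a^0\alpha_n+\langle a'+X^\top a'',w_n\rangle$. Apply Lemma 10 with $\zeta=(w_1,\dots,w_N)$, $F_n\zeta=w_n$ and $\nu'=\nu$:

$$
\mathbb EY_n'\ge\mathbb E\big[r^2\operatorname{tr}S_n'+T_n\operatorname{tr}(\nu I+S_n')^{-1}\big]\ge2rk\,\mathbb E\sqrt{T_n}-r^2k\nu.
$$

The second inequality applies $r^2x+T_n/x\ge2r\sqrt{T_n}$ to each eigenvalue $x$ of $\nu I+S_n'$. Since $\sqrt{T_n}\ge(1-\gamma_n)\sqrt\tau$, (17) yields

$$
\sum_n\mathbb EY_n'\ge(1-C\epsilon)\,2rNk\sqrt\tau.\tag{18}
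$$

**Step 4: the cost of learning the subspace.** If $p=0$ or $q=1$, we need only $Y_n''\ge0$. Otherwise, condition on $w_1,\dots,w_N$, and suppose they satisfy their constraints in $\mathcal E$.

The reward term $\langle a',w_n\rangle$ is now known. Lemma 10 applies with $\zeta=X$, $F_nX=Xw_n$ and $\nu'=\nu_X$, and with the identity in place of $G$. It gives

$$
\mathbb E[Y_n''\mid\mathcal F_n]\ge r^2\operatorname{tr}S_n''+T_n\Phi_n,\qquad\Phi_n:=\operatorname{tr}(F_n\mathcal I_n^{-1}F_n^\top)\ge0.
$$

Define

$$
\psi=\frac r{1+\epsilon}\sqrt{\frac{1-q}\tau},\qquad f_n=\frac\psi{\beta_n}e_{i(n)}.
$$

Then $\langle f_n,w_n\rangle\in(1\pm\epsilon)\psi$. Use $x^\top\mathcal I_n^{-1}x\ge2\langle x,y\rangle-y^\top\mathcal I_ny$ with $x=\operatorname{vec}(e_lw_n^\top)$ and $y=\operatorname{vec}(e_lf_n^\top)$, and sum over $l\le p$:

$$
\Phi_n\ge\phi_n:=2p\langle f_n,w_n\rangle-p\nu_X\|f_n\|^2-\sum_{s\le n}\langle f_n,w_s\rangle^2\operatorname{tr}S_s''.
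$$

The sequence $\beta_n$ increases, and $\beta_{n+k}^{-2}=q\beta_n^{-2}$. Summing a geometric series in each coordinate gives

$$
\tau\sum_{n\ge s}\langle f_n,w_s\rangle^2\le\frac{\tau\psi^2\|w_s\|^2}{(1-q)\beta_s^2}\le r^2,\qquad
\tau\sum_n\|f_n\|^2\le\frac{r^2k}{\beta_1^2}.
$$

By the first inequality, every $\operatorname{tr}S_s''$ has a nonnegative coefficient in $\sum_n(r^2\operatorname{tr}S_n''+\tau\phi_n)$. Whatever the learner does, it follows that

$$
\sum_n(r^2\operatorname{tr}S_n''+\tau\phi_n)\ge2(1-\epsilon)p\psi\tau N-r^2pk\nu_X/\beta_1^2.
$$

Since $\phi_n\le4p\psi$, we also have $T_n\Phi_n\ge\tau(1-\gamma_n)(\phi_n)_+\ge\tau\phi_n-4p\psi\tau\gamma_n$.

Now average over the $w_n$. Their constraints hold with probability at least $1-2\epsilon$, and $Y_n''\ge0$ otherwise. Using (17) and $\beta_1^2\ge\epsilon^2e^{-H}$,

$$
\sum_n\mathbb EY_n''\ge(1-C\epsilon)\,2rNp\sqrt{\tau(1-q)}-C\epsilon^{-4}pk\big(d+\ln\tfrac1\delta\big)e^H.\tag{19}
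$$

Combining (16), (18) and (19) proves (15). ∎

### E.3 Choosing the parameters

Put $p=d-m$. The hypotheses of Theorem 7 give $L\ge\ln A$.

**Case $p\sqrt h\le\epsilon k$.** Apply Proposition 11 to one task in dimension $m$, with $H=0$ and $\delta=(k/\sqrt\tau)^4$. Condition (14) holds for large $A$. The resulting prior forces regret at least $(1-C\epsilon)k\sqrt\tau-Ck^2$, and $k^2\le\epsilon k\sqrt\tau$.

Draw all $N$ tasks independently from this prior, and pad them with $p$ zeros. Earlier tasks carry no information about the current one, and the last $p$ action coordinates do not affect rewards. The meta-regret is therefore at least $(1-C\epsilon)Nk\sqrt\tau$. This suffices, because $\mathcal R\le(1+\epsilon)Nk\sqrt\tau$ in this case.

**Case $p\sqrt h>\epsilon k$.** Take $H=(1-\epsilon)L$ and $\delta=e^{-4L}$. From $h\le kL/N$ and $e^{-L}=d\sqrt{m/(N\tau)}$, we get $k\le\epsilon^{-1}\sqrt{L\tau}\,e^{-L}$. Also $\ln N\le m+2L$. Thus the left side of (14) is at most

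$$
36kL\le36\epsilon^{-1}L^{3/2}e^{-\epsilon L}\cdot\sqrt\tau e^{-H},
$$

and (14) holds for large $A$.

Since $h\ge m/(4N)$ and $d\ge3$,

$$
3\mathcal R\ge d\sqrt{mN\tau}=md^2e^L=N\tau e^{-L}.
$$

The two subtracted terms in (15) are therefore at most $C\epsilon^{-4}Le^{-\epsilon L}\mathcal R$ and $Ce^{-L}\mathcal R$. Both are below $\epsilon\mathcal R$ for large $A$. By concavity, $1-q\ge(1-\epsilon)h$. So (15) is at least $(1-C\epsilon)\mathcal R$. ∎

## Appendix F. Proofs of Proposition 8 and Corollary 9

*Proof of Proposition 8.* Fix $\epsilon$ to be a small constant, and estimate $\hat r_n$ in every task as in START. In the first $n_0\le\min\{N,d\}$ tasks, meta-exploit in $\mathbb R^d$. By (12), this costs $O(n_0d\sqrt\tau)$.

Let $\hat\theta_n$ be the Probe outputs in these tasks, obtained with $\Gamma_n=\sqrt\tau/\hat r_n$. Let $U$ be a top-$m$ eigenspace of $\sum_{n\le n_0}\Gamma_n\hat\theta_n\hat\theta_n^\top$, and meta-exploit in $U$ in all later tasks.

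The first inequality of (7), with $n_0\le d$ columns, lets us apply Lemma 4 with $\rho=O(\sqrt d)$. By diversity, the eigenvalues of $V_{n_0}$ on the task subspace are $\Omega(\sqrt\tau n_0/m)$. Hence

$$
\|P_U^\perp\theta_n\|^2\le16\rho^2\,\theta_n^\top V_{n_0}^{-1}\theta_n=O\Big(\frac{dm}{n_0\sqrt\tau}\Big).
$$

So $\Delta_n(U)=O(d\sqrt{m\tau/N})$, which is at most $\epsilon\tau$ for large $A$. Failure events contribute $O(1)$, as in Appendix D. Lemma 2 gives total regret $O(Nm\sqrt\tau+d\sqrt{mN\tau})$, and the second term dominates when $N\le d^2/m$. ∎

*Proof of Corollary 9.* If $N=o(\ln\tau)$, then $h\to1$. Theorem 7 and (12) give the first limit.

For the second limit, the lower bound follows from Theorem 7. For the upper bound, pad the parameters with zeros to dimension $d'=\max\{d,\lceil Am\Lambda^2\rceil\}$. Run START in that dimension and play the first $d$ coordinates of its actions. Rewards and regret are unchanged, and (2) holds for large $\tau$. Theorem 6 gives

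$$
\frac{R^*}{N\sqrt\tau}\le(1+C\epsilon)\Big(k+d'\sqrt{\frac{k\ln(N\tau)}N}\Big).
$$

The second term tends to zero when $N/\Lambda^5\to\infty$, and $\epsilon$ is arbitrary. ∎
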